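# Smoothed Online Convex Optimization in Arbitrary Normed Spaces Based on Online Linear Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online convex optimization (SOCO) in an arbitrary normed space, where each round confines the learner to a convex set of dimension at most $k$, and these sets may move freely. The problem contains both convex body chasing and randomized layered graph traversal. For general norms, its known competitive ratios grow with the ambient dimension. We give a deterministic algorithm with ratio $O(k^{7/2}\log^2 k)$ in every normed space, with no assumption on gradients, curvature, diameter or horizon. A known lower bound for layered graphs shows that $\Omega(k^2)$ is necessary. The proof rests on an embedding theorem: *any sequence of $n$-dimensional subspaces can be mapped into $\mathbb R^{2n}$, linearly and online, so that the length of every path through the subspaces is preserved up to a factor $\mathrm{poly}(n)$*. The same embedding gives dimension-free bounds on dynamic regret with switching cost over every interval, with or without lookahead.

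## 1 Introduction

In SOCO, a learner chooses points $\mathbf w_1,\mathbf w_2,\ldots$ in a normed space $(X,\|\cdot\|)$, starting from $\mathbf w_0=0$. In round $t$ it pays a hitting cost and a switching cost,

$$
f_t(\mathbf w_t)+\lambda\|\mathbf w_t-\mathbf w_{t-1}\|,
$$

where $f_t$ is convex and nonnegative, and $\lambda>0$. Zhang et al. (2022) obtain nearly optimal dynamic regret with switching cost on every interval, for the Euclidean norm, bounded gradients and a bounded domain. They also discuss the *lookahead* setting, in which $f_t$ is seen before $\mathbf w_t$ is chosen. There, dimension-free competitive ratios are known only under restrictive conditions, and they ask whether a lookahead version of their meta-algorithm can dispense with the gradient bound.

Some restriction is unavoidable. The optimal competitive ratio for general convex costs on $\mathbb R^d$ is $\Theta(d)$ in every norm (Sellke, 2020; Christianson, 2026). A basic restriction is that each *single round* has few degrees of freedom: the learner must choose $\mathbf w_t$ from a convex set $\mathcal W_t$ of affine dimension at most $k$. This happens when the learner mixes $k$ base algorithms, or when only $k$ of many resources are available at a time. The sets $\mathcal W_t$ are revealed online, and together they may span a space of any dimension.

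For the Euclidean norm, Argue et al. (2020) achieve ratio $O(k)$ by rotating the requests into one fixed subspace. Such rotations do not exist for $\ell_1$, $\ell_\infty$ or transportation norms. The obstacle is substantial: with a transportation norm, the problem already contains randomized layered graph traversal, whose optimal ratio is $\Theta(k^2)$ (Bubeck et al., 2022, 2023). For a general norm on $\mathbb R^d$, existing results give $\min\{d+1,O(k\sqrt d)\}$. To our knowledge, no bound depending on $k$ alone was known for any $k\ge2$.

We prove a bound that is polynomial in $k$. For every $\epsilon\in(0,1]$, our algorithm satisfies

$$
\sum_{t=1}^T\big(f_t(\mathbf w_t)+\lambda\|\mathbf w_t-\mathbf w_{t-1}\|\big)\le(1+\epsilon)\sum_{t=1}^Tf_t(\mathbf u_t)+\frac{C_k\lambda}{\epsilon}\sum_{t=1}^T\|\mathbf u_t-\mathbf u_{t-1}\|
\tag{1}
$$

for all comparators $\mathbf u_t\in\mathcal W_t$ with $\mathbf u_0=0$, where $C_k=O(k^{7/2}\log^2k)$. Our contributions are as follows.

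1. We show that SOCO over $k$-dimensional sets is $\mathrm{poly}(k)$-competitive in every normed space, including infinite-dimensional ones. Up to the exponent, this one statement contains the polynomial bounds for convex body chasing and for layered graph traversal.
2. We prove an online linear embedding theorem that reduces the problem to its Euclidean case. The embedding depends only on the spans of the requests, and its distortion does not grow with time.
3. We obtain a lookahead meta-algorithm that needs no gradient bound. It competes with every time-varying linear combination of $k$ base algorithms, on every interval.
4. Without lookahead, we extend the interval guarantee of Zhang et al. (2022) to moving $k$-dimensional sets in any normed space.

We do not determine the optimal exponent of $k$, which lies between $2$ and $7/2$.

## 2 Related Work

We review regret bounds, chasing problems and layered graphs, and then recall the Euclidean algorithm that we use.

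### 2.1 Regret with Switching Cost

Dynamic regret compares the learner with a moving comparator (Zinkevich, 2003). Daniely and Mansour (2019) control regret with switching cost on every interval for expert advice, using the Discounted-Normal-Predictor of Kapralov and Panigrahy (2010). Zhang et al. (2022) use that predictor to combine instances of online gradient descent (OGD), and call the result smoothed OGD. Zhang et al. (2021) remove the gradient bound in the lookahead setting, for regret over the whole horizon on a bounded Euclidean domain. These bounds grow with the number of rounds even when the comparator pays nothing, whereas (1) does not.

### 2.2 Chasing Convex Bodies and Functions

Friedman and Linial (1993) introduced convex body chasing, and Bubeck et al. (2019) gave the first finite ratio in all dimensions. Argue et al. (2021) obtained $O(d)$ in Euclidean space, and Sellke (2020) obtained $d+1$ for functions in any norm. Dimension-free ratios are known for polyhedral costs (Chen et al., 2018), for well-conditioned costs (Argue et al., 2020), and under quadratic growth (He et al., 2026).

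The closest work is the Euclidean theorem of Argue et al. (2020) for $k$-dimensional requests. We use their rotation argument as the last step of our embedding. A related offline problem, Lipschitz selection from low-dimensional convex sets in a Banach space, is studied by Fefferman and Shvartsman (2018).

### 2.3 Layered Graph Traversal

Layered graph traversal (Papadimitriou and Yannakakis, 1991) is equivalent to chasing sets of at most $w$ points in a metric space (Fiat et al., 1998). Ramesh (1995) gave a polynomial randomized ratio, and Bubeck et al. (2022, 2023) showed that the optimal one is $\Theta(w^2)$. Antoniadis et al. (2023) apply this to compete with the best way of *switching* among predictors. Mixtures form a stronger benchmark: two predictors may oscillate at great cost while their midpoint stays still.

Our construction keeps a short list of past rounds and prunes it with a determinant test. It is close in spirit to smooth histograms (Braverman and Ostrovsky, 2007) and online row sampling (Cohen et al., 2016). The random embeddings of bounded-pathwidth graphs by Lee and Sidiropoulos (2013) are a discrete relative.

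### 2.4 Functional Steiner Point

Throughout, $|\cdot|$ denotes a Euclidean or Hilbert norm. Let $g_t:\mathbb R^d\to[0,\infty]$ be proper, lower semicontinuous and convex, and let $\rho>0$. Define the work function and its conjugate by $W_0(\mathbf x)=\rho|\mathbf x|$ and

$$
W_t(\mathbf x)=\inf_{\mathbf y}\big\{W_{t-1}(\mathbf y)+g_t(\mathbf y)+\rho|\mathbf x-\mathbf y|\big\},\qquad
\phi_t(\mathbf v)=\inf_{\mathbf x}\big\{W_t(\mathbf x)-\langle\mathbf v,\mathbf x\rangle\big\}.
$$

The functional Steiner point (Sellke, 2020) is

$$
\mathbf x_t=-\mathbb E\,\nabla\phi_t(\mathbf v),\qquad \mathbf v\text{ uniform in the ball of radius }\rho.
\tag{2}
$$

In particular, $\mathbf x_0=0$.

## 3 Main Results

We first construct the embedding. We then combine it with (2) and state the resulting guarantees.

### 3.1 The Online Embedding

Let $V_0=\{0\}$, and let $V_1,V_2,\ldots$ be linear subspaces of a real normed space $X$, each of dimension at most $n$. Set

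$$
m=36n\lceil\log_2(2n)\rceil,\qquad M=2\sqrt{nm},\qquad \delta=\tfrac12(2m)^{-3/2},\qquad \Gamma=108\,m^2\sqrt n .
\tag{3}
$$

A *map* means a bounded linear operator of finite rank from $X$ to $\ell_2$, and $\|\cdot\|_{\rm op}$ is its operator norm. We need three lemmas. The first is a classical consequence of John's theorem.

**Lemma 1** *For every finite-dimensional subspace $V\subseteq X$, there is a map $S$ with $\|S\|_{\rm op}^2\le\dim V$ and $|S\mathbf z|\ge\|\mathbf z\|$ for all $\mathbf z\in V$.*

The second makes a map faithful on a new subspace without changing it on the old one. Its losses are additive.

**Lemma 2** *Let $U,V\subseteq X$ have dimension at most $n$. Let $A$ be a map with $\|A\|_{\rm op}^2\le\alpha$ and $\|\mathbf z\|^2\le\beta|A\mathbf z|^2$ on $U$. Then there is a map $B$ that agrees with $A$ on $U$ and satisfies*

$$
\|B\|_{\rm op}^2\le\alpha+2n,\qquad \|\mathbf z\|^2\le(\beta+1)|B\mathbf z|^2\quad\text{for all }\mathbf z\in V.
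$$

The third says that in a long list of maps, some map is nearly determined on $V$ by the later ones.

**Lemma 3** *Let $\dim V\le n$, and let $\Delta_0,\ldots,\Delta_m$ be maps of norm at most $2M$. Then there are an index $i<m$ and a map $R$ with $\|R\|_{\rm op}\le\delta$ such that*

$$
|(\Delta_i-R)\mathbf z|\le\sum_{j=i+1}^m|\Delta_j\mathbf z|\qquad\text{for all }\mathbf z\in V.
\tag{4}
$$

We want maps $A_t$ that are faithful on $V_t$ and change little along any path $\mathbf z_t\in V_t$. Applying Lemma 2 from each round to the next would let the distortion grow with $t$. Applying it from an old round $a$ keeps the distortion small. However, the correction at $\mathbf z_t$ is then controlled only by $\|\mathbf z_t-\mathbf z_a\|$, and we cannot charge the same stretch of the path arbitrarily often.

Algorithm 1 therefore keeps a stack of past rounds. Lemma 3 lets it extend from one round in the stack while charging only the later rounds, which are then discarded.

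---

**Algorithm 1** Online Embedding

**Require:** a dimension bound $n$

1. Set $A_0=0$, and let the stack be $(0)$.
2. **for** $t=1,2,\ldots$ **do**
3. &emsp;Receive $V_t$. Write the stack as $(a_0,\ldots,a_h)$, where $0=a_0<\cdots<a_h=t-1$.
4. &emsp;For $j=0,\ldots,h$, apply Lemma 2 to $(A,U,V)=(A_{a_j},V_{a_j},V_t)$ to get $B_j$, and set $\Delta_j=B_j-A_{a_j}$.
5. &emsp;If $h<m$, set $i=h$ and $R=0$. Otherwise take $i$ and $R$ from Lemma 3 with $V=V_t$.
6. &emsp;Set $A_t=B_i-R$, and replace the stack by $(a_0,\ldots,a_i,t)$.
7. &emsp;Output $E_t=O_tF_t$, as defined below.
8. **end for**

---

Line 7 adds a few coordinates and then rotates. Lemma 1, applied in the quotient $X/V_{t-1}$, gives a map $Q_t$ with

$$
\operatorname{dist}(\mathbf z,V_{t-1})\le|Q_t\mathbf z|\le\sqrt n\operatorname{dist}(\mathbf z,V_{t-1})\qquad\text{for }\mathbf z\in V_t.
$$

For $\mathbf z\in V_t$, define $N_t\mathbf z=\big((A_t-A_{t-1})\mathbf z,\;2MQ_t\mathbf z\big)$ and

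$$
F_t\mathbf z=\begin{cases}\sqrt{6m}\,(A_t\mathbf z,\;N_t\mathbf z,\;0),&t\text{ odd},\\[2pt] \sqrt{6m}\,(A_t\mathbf z,\;0,\;N_t\mathbf z),&t\text{ even},\end{cases}
\tag{5}
$$

with values in a Hilbert direct sum. Let $N_0$, $F_0$, $O_0$ and $E_0$ be zero. Finally, let

$$
O_t:F_{t-1}(V_{t-1})+F_t(V_t)\to\mathbb R^{2n}
$$

be a linear isometry that agrees with $O_{t-1}$ on $F_{t-1}(V_{t-1})$. It exists because its domain is Euclidean of dimension at most $2n$.

**Theorem 4** *Algorithm 1 outputs linear operators $E_t:V_t\to\mathbb R^{2n}$, each depending only on $V_1,\ldots,V_t$, with the following properties. For all $\mathbf z\in V_t$ and $\mathbf z'\in V_{t-1}$,*

$$
\|\mathbf z-\mathbf z'\|\le|E_t\mathbf z-E_{t-1}\mathbf z'|.
\tag{6}
$$

*For every $s$ and every path $\mathbf z_t\in V_t$, $0\le t\le s$,*

$$
\sum_{t=1}^s|E_t\mathbf z_t-E_{t-1}\mathbf z_{t-1}|\le\Gamma\sum_{t=1}^s\|\mathbf z_t-\mathbf z_{t-1}\|.
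\tag{7}
$$

**Remark:** The bound (7) is amortized, and it holds for all paths simultaneously. Taking $\mathbf z'=0$ in (6), and a path that is zero before round $t$ in (7), gives

$$
\|\mathbf z\|\le|E_t\mathbf z|\le\Gamma\|\mathbf z\|\qquad\text{for all }\mathbf z\in V_t.
\tag{8}
$$

So $E_t$ is injective. Since it is linear, it carries convex sets and functions to convex sets and functions.

### 3.2 Embedded Steiner Point

We make the following assumptions.

**Assumption 1** *Each $\mathcal W_t\subseteq X$ is nonempty, closed and convex, with affine dimension at most $k$.*

**Assumption 2** *Each $f_t:\mathcal W_t\to[0,\infty)$ is convex and lower semicontinuous.*

Algorithm 2 embeds each request, takes the functional Steiner point, and maps it back.

---

**Algorithm 2** Embedded Steiner Point

**Require:** $k$, $\lambda$ and $\epsilon\in(0,1]$

1. Set $n=k+1$ and $\rho=2n\lambda/\epsilon$.
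2. **for** $t=1,2,\ldots$ **do**
3. &emsp;Receive $\mathcal W_t$ and $f_t$. Send $V_t=\operatorname{span}\mathcal W_t$ to Algorithm 1 and get $E_t$.
4. &emsp;Let $g_t(E_t\mathbf w)=f_t(\mathbf w)$ for $\mathbf w\in\mathcal W_t$, and let $g_t=\infty$ outside $E_t(\mathcal W_t)$.
5. &emsp;Compute $\mathbf x_t\in\mathbb R^{2n}$ by (2), and play $\mathbf w_t=E_t^{-1}\mathbf x_t$.
6. **end for**

---

### 3.3 Theoretical Guarantees

Let $C_k=4n\Gamma$ with $n=k+1$, so that $C_k=O(k^{7/2}\log^2k)$. Write

$$
P_{r,s}=\sum_{t=r+1}^s\|\mathbf u_t-\mathbf u_{t-1}\|,\qquad D_t=\sup_{\mathbf w\in\mathcal W_t}\|\mathbf w\|,\qquad D_0=0.
$$

**Theorem 5** *Let $X$ be any real normed space. Under Assumptions 1 and 2, Algorithm 2 plays $\mathbf w_t\in\mathcal W_t$. For every interval $[r,s]$ and all comparators $\mathbf u_t\in\mathcal W_t$,*

$$
\sum_{t=r}^s\big(f_t(\mathbf w_t)+\lambda\|\mathbf w_t-\mathbf w_{t-1}\|\big)\le(1+\epsilon)\sum_{t=r}^sf_t(\mathbf u_t)+\frac{C_k\lambda}{\epsilon}\big(2D_{r-1}+\|\mathbf u_r\|+P_{r,s}\big).
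$$

*In particular, (1) holds even for unbounded sets, and with $\epsilon=1$ the algorithm is $C_k$-competitive.*

**Remark:** Suppose the losses are defined on a convex domain containing the origin, and $k$ base algorithms propose $\mathbf w_t^1,\ldots,\mathbf w_t^k$. Take $\mathcal W_t$ to be the intersection of their span with the closed domain. Theorem 5 then competes with every feasible sequence $\mathbf u_t=\sum_j\theta_t^j\mathbf w_t^j$. The weights $\theta_t^j$ may change arbitrarily, since only the movement of $\mathbf u_t$ is charged. On a bounded domain, the overhead on an interval is independent of its length and of the gradients.

The hard restriction to low-dimensional sets can be relaxed.

**Corollary 6** *Let $X$ have any finite dimension. Suppose round $t$ reveals a proper, lower semicontinuous convex function $f_t:X\to[0,\infty]$ and a linear subspace $V_t$ of dimension at most $k$. For each $\epsilon\in(0,1]$, there is an algorithm whose total cost is at most*

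$$
(1+\epsilon)\sum_{t=1}^Tf_t(\mathbf u_t)+\frac{C_k\lambda}{\epsilon}\sum_{t=1}^T\big(\|\mathbf u_t-\mathbf u_{t-1}\|+3\operatorname{dist}(\mathbf u_t,V_t)\big)
$$

*for all $\mathbf u_1,\ldots,\mathbf u_T\in X$, with $\mathbf u_0=0$. Consequently, if $f_t(\mathbf w)\ge\gamma\operatorname{dist}(\mathbf w,V_t)$ for all $t$ and $\mathbf w$, where $\gamma>0$, the competitive ratio is at most $C_k(1+3\lambda/\gamma)$.*

**Remark:** Polyhedral costs grow linearly away from one point, which is the case $k=1$. Corollary 6 allows arbitrary convex behavior along $k$ directions that change from round to round.

The embedding is also useful without lookahead.

**Theorem 7** *Suppose Assumptions 1 and 2 hold, $D_t\le D$, and each $f_t$ is $G$-Lipschitz. Suppose $\mathcal W_t$ is revealed before the learner plays, but $f_t$ only afterwards. For every horizon $T\ge3$, there is an algorithm such that, for every interval $[r,s]\subseteq[1,T]$ of length $\tau$ and all $\mathbf u_t\in\mathcal W_t$,*

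$$
\sum_{t=r}^s\big(f_t(\mathbf w_t)+\lambda\|\mathbf w_t-\mathbf w_{t-1}\|-f_t(\mathbf u_t)\big)=O\Big(\Gamma(G+\lambda)\sqrt{\tau D(D+P_{r,s})\log T}\Big).
$$

*Here $\Gamma$ is given by (3) with $n=k+1$, and the hidden constant is absolute.*

Finally, the Euclidean ratio $O(k)$ cannot hold for all norms. The following is a direct translation of a lower bound of Bubeck et al. (2023).

**Proposition 8** *There is a constant $c>0$ such that, for every $k\ge1$, some normed space admits no algorithm with competitive ratio below $ck^2$ under Assumptions 1 and 2. This holds for randomized algorithms, and with all $f_t=0$.*

**Remark:** Our reduction turns distortion $\Gamma$ into ratio $O(k\Gamma)$. Proposition 8 therefore shows that the distortion in Theorem 4 must be $\Omega(n)$. The best possible competitive ratio and the best possible distortion are thus both polynomial.

## 4 Analysis

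We prove the main statements first, and the supporting lemmas afterwards.

### 4.1 Proof of Theorem 4

The next two lemmas show that the maps $A_t$ are well conditioned and change slowly.

**Lemma 9** *Algorithm 1 is well defined, and its stack never has more than $m$ nonzero entries. Every $\Delta_j$ in Line 4 has norm at most $2M$. For every $t$,*

$$
\|A_t\|_{\rm op}\le M,\qquad \|\mathbf z\|\le\sqrt{2m}\,|A_t\mathbf z|\quad\text{for all }\mathbf z\in V_t.
\tag{9}
$$

**Lemma 10** *For every path $\mathbf z_t\in V_t$, $0\le t\le s$,*

$$
\sum_{t=1}^s|(A_t-A_{t-1})\mathbf z_t|\le7mM\sum_{t=1}^s\|\mathbf z_t-\mathbf z_{t-1}\|.
$$

Let $\mathbf z\in V_t$ and $\mathbf z'\in V_{t-1}$. By (5) and the choice of $O_t$,

$$
|E_t\mathbf z-E_{t-1}\mathbf z'|^2=6m\big(|A_t\mathbf z-A_{t-1}\mathbf z'|^2+|N_t\mathbf z|^2+|N_{t-1}\mathbf z'|^2\big).
\tag{10}
$$

**Non-contraction.** Let $\mathbf y$ be a point of $V_{t-1}$ nearest to $\mathbf z$. Applying (9) in round $t-1$,

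$$
\begin{aligned}
\|\mathbf z-\mathbf z'\|&\le\|\mathbf z-\mathbf y\|+\sqrt{2m}\,|A_{t-1}(\mathbf y-\mathbf z')|\\
&\le\sqrt{2m}\,\big(2M\|\mathbf z-\mathbf y\|+|A_{t-1}(\mathbf z-\mathbf z')|\big)\\
&\le\sqrt{2m}\,\big(2M|Q_t\mathbf z|+|(A_t-A_{t-1})\mathbf z|+|A_t\mathbf z-A_{t-1}\mathbf z'|\big).
\end{aligned}
$$

The Cauchy–Schwarz inequality for three terms, together with (10), gives (6).

**Path length.** Let $L=\sum_{t=1}^s\|\mathbf z_t-\mathbf z_{t-1}\|$. We have

$$
A_t\mathbf z_t-A_{t-1}\mathbf z_{t-1}=(A_t-A_{t-1})\mathbf z_t+A_{t-1}(\mathbf z_t-\mathbf z_{t-1}),
$$

and $\operatorname{dist}(\mathbf z_t,V_{t-1})\le\|\mathbf z_t-\mathbf z_{t-1}\|$. Lemma 10 and (9) therefore give

$$
\sum_{t=1}^s|A_t\mathbf z_t-A_{t-1}\mathbf z_{t-1}|\le(7m+1)ML,\qquad \sum_{t=1}^s|N_t\mathbf z_t|\le(7m+2\sqrt n)ML.
$$

By (10), the left side of (7) is at most

$$
\sqrt{6m}\,(21m+1+4\sqrt n)ML\le22mM\sqrt{6m}\,L=44\sqrt6\,m^2\sqrt n\,L\le\Gamma L.\qquad\blacksquare
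$$

### 4.2 Proof of Theorem 5

We use the following form of the guarantee of Sellke (2020). Appendix A proves it, since we need a version for intervals.

**Theorem 11** *The point (2) lies in $\operatorname{dom}g_t$. Fix an interval $[r,s]$. Let $\varrho=0$ if $r=1$, and otherwise suppose that $\operatorname{dom}g_{r-1}$ lies in the centered ball of radius $\varrho$. Then for all $\mathbf y_r,\ldots,\mathbf y_s\in\mathbb R^d$,*

$$
\sum_{t=r}^s\big(g_t(\mathbf x_t)+\lambda|\mathbf x_t-\mathbf x_{t-1}|\big)\le\Big(1+\frac{\lambda d}{\rho}\Big)\Big[\sum_{t=r}^sg_t(\mathbf y_t)+\rho\Big(2\varrho+|\mathbf y_r|+\sum_{t=r+1}^s|\mathbf y_t-\mathbf y_{t-1}|\Big)\Big].
$$

By (8), $E_t$ is a linear isomorphism of $V_t$ onto its image. Hence $g_t$ is proper, lower semicontinuous and convex, and Theorem 11 gives $\mathbf w_t\in\mathcal W_t$. By (6),

$$
f_t(\mathbf w_t)+\lambda\|\mathbf w_t-\mathbf w_{t-1}\|\le g_t(\mathbf x_t)+\lambda|\mathbf x_t-\mathbf x_{t-1}|.
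$$

We may assume $D_{r-1}<\infty$, and by (8) we may take $\varrho=\Gamma D_{r-1}$. Put $\mathbf y_t=E_t\mathbf u_t$, so that $g_t(\mathbf y_t)=f_t(\mathbf u_t)$. Apply (7) to the path that is zero before round $r$ and equals $\mathbf u_t$ on $[r,s]$. This path is admissible because every $V_t$ contains zero. We obtain

$$
|\mathbf y_r|+\sum_{t=r+1}^s|\mathbf y_t-\mathbf y_{t-1}|\le\Gamma\big(\|\mathbf u_r\|+P_{r,s}\big).
\tag{11}
$$

With $d=2n$, we have $1+\lambda d/\rho=1+\epsilon$ and $(1+\epsilon)\rho\Gamma\le C_k\lambda/\epsilon$. Substituting into Theorem 11 proves the claim. $\blacksquare$

### 4.3 Proof of Corollary 6

For $\mathbf z\in V_t$, define

$$
\hat f_t(\mathbf z)=\min_{\mathbf w\in X}\big\{f_t(\mathbf w)+2\lambda\|\mathbf w-\mathbf z\|\big\}.
$$

The minimum is attained, and $\hat f_t$ is finite, nonnegative, convex and Lipschitz. Run Algorithm 2 on the pairs $(V_t,\hat f_t)$ to get points $\mathbf z_t$, and play a minimizer $\mathbf w_t$ in the definition of $\hat f_t(\mathbf z_t)$. By the triangle inequality, the total cost is at most

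$$
\sum_{t=1}^T\big(\hat f_t(\mathbf z_t)+\lambda\|\mathbf z_t-\mathbf z_{t-1}\|\big).
$$

Let $\mathbf y_t\in V_t$ be nearest to $\mathbf u_t$, and put $e_t=\|\mathbf u_t-\mathbf y_t\|$. Then $\hat f_t(\mathbf y_t)\le f_t(\mathbf u_t)+2\lambda e_t$. The length of the path $(\mathbf y_t)$ exceeds that of $(\mathbf u_t)$ by at most $2\sum_te_t$. Apply (1) with comparator $(\mathbf y_t)$ and use $2(1+\epsilon)\le C_k/\epsilon$.

For the last claim, take $\epsilon=1$ and use $e_t\le f_t(\mathbf u_t)/\gamma$. $\blacksquare$

### 4.4 Proof of Theorem 7

We use the dynamic regret theorem of Zhang et al. (2022), with their trade-off parameter equal to one.

**Theorem 12 (Zhang et al., 2022)** *Let $g_1,\ldots,g_T$ be convex, with subgradients bounded by $G'$, on a Euclidean convex domain of diameter $D'$. Smoothed OGD chooses $\mathbf x_t$ before seeing $g_t$. On every interval $[r,s]$ of length $\tau$, and for all comparators $\mathbf y_r,\ldots,\mathbf y_s$ in the domain with path-length $P'$, it satisfies*

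$$
\sum_{t=r}^s\big(g_t(\mathbf x_t)-g_t(\mathbf y_t)\big)+G'\sum_{t=r+1}^s|\mathbf x_t-\mathbf x_{t-1}|=O\Big(G'\sqrt{\tau D'(D'+P')\log T}\Big).
$$

Run Algorithm 1 on $V_t=\operatorname{span}\mathcal W_t$. Set $G'=G+2\lambda$, and run smoothed OGD on the centered ball of radius $\Gamma D$ in $\mathbb R^{2n}$, with the convex $G'$-Lipschitz losses

$$
g_t(\mathbf x)=\min_{\mathbf w\in\mathcal W_t}\big\{f_t(\mathbf w)+G'|\mathbf x-E_t\mathbf w|\big\}.
$$

Let $\mathbf p_t$ be the Euclidean projection of $\mathbf x_t$ onto $E_t(\mathcal W_t)$. Play $\mathbf w_t=E_t^{-1}\mathbf p_t$, which does not require $f_t$, and put $e_t=|\mathbf x_t-\mathbf p_t|$.

For every $\mathbf w\in\mathcal W_t$, (8) and the properties of projection give

$$
\|\mathbf w_t-\mathbf w\|\le|\mathbf p_t-E_t\mathbf w|\le|\mathbf x_t-E_t\mathbf w|,\qquad e_t\le|\mathbf x_t-E_t\mathbf w|.
$$

Hence $f_t(\mathbf w_t)+2\lambda e_t\le g_t(\mathbf x_t)$. For $t>r$, (6) gives

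$$
\|\mathbf w_t-\mathbf w_{t-1}\|\le|\mathbf x_t-\mathbf x_{t-1}|+e_t+e_{t-1}.
$$

The learner's cost on $[r,s]$ is therefore at most

$$
2\lambda D+\sum_{t=r}^sg_t(\mathbf x_t)+G'\sum_{t=r+1}^s|\mathbf x_t-\mathbf x_{t-1}|.
$$

The points $\mathbf y_t=E_t\mathbf u_t$ lie in the ball and satisfy $g_t(\mathbf y_t)\le f_t(\mathbf u_t)$. By (11), their path-length is at most $\Gamma(D+P_{r,s})$. Theorem 12 with $D'=2\Gamma D$ completes the proof. $\blacksquare$

### 4.5 Proof of Proposition 8

Bubeck et al. (2023) prove that, for every $w\ge2$, there is a metric space $\mathcal Y$ in which every randomized algorithm for chasing sets of at most $w$ points has competitive ratio $\Omega(w^2)$.

Take $w=k+1$, and let $o\in\mathcal Y$ be the starting point. Let $X$ be the space of finitely supported signed measures on $\mathcal Y$ with total mass zero, equipped with the transportation norm. Write $\mathbf e_y$ for the unit mass at $y$. Replace each request $\mathcal S_t$ by

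$$
\mathcal W_t=\operatorname{conv}\{\mathbf e_y-\mathbf e_o:y\in\mathcal S_t\},\qquad f_t=0.
$$

This set has affine dimension at most $k$.

Each choice $\mathbf w_t$ gives a probability distribution $\mathbf w_t+\mathbf e_o$ on $\mathcal S_t$. Following optimal couplings between consecutive distributions yields a randomized algorithm in $\mathcal Y$ with expected movement $\mathbb E\sum_t\|\mathbf w_t-\mathbf w_{t-1}\|$. Conversely, each offline path in $\mathcal Y$ gives a comparator in $X$ of the same length. The lower bound thus transfers to $X$. $\blacksquare$

### 4.6 Proof of Lemma 1

If $V=\{0\}$, take $S=0$. Otherwise, give $V$ the inner product whose unit ball is the largest-volume ellipsoid contained in the unit ball of $\|\cdot\|$. Then $\|\mathbf z\|\le|\mathbf z|$ on $V$.

John's theorem (John, 1948; see Ball, 1997) provides finitely many linear functionals $v_j$ on $V$ of dual norm one, and weights $\mu_j>0$, such that

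$$
|\mathbf z|^2=\sum_j\mu_jv_j(\mathbf z)^2\quad\text{on }V,\qquad \sum_j\mu_j=\dim V.
$$

Extend each $v_j$ to $X$ with norm one by the Hahn–Banach theorem, and set $S\mathbf z=(\sqrt{\mu_j}\,v_j(\mathbf z))_j$. $\blacksquare$

### 4.7 Proof of Lemma 2

Take $S$ from Lemma 1 for the subspace $U+V$, and define a quadratic form on $X$ by

$$
q(\mathbf z)=|A\mathbf z|^2+|S\mathbf z|^2.
$$

Then $q(\mathbf z)\le(\alpha+2n)\|\mathbf z\|^2$ on $X$, and $q(\mathbf z)\ge\|\mathbf z\|^2$ on $U+V$. Since $q$ is positive definite on $U$, there is a $q$-orthogonal projection $\Pi:X\to U$.

Choose a linear isometry $J$ from the finite-dimensional range of $\mathbf z\mapsto(A\mathbf z,S\mathbf z)$ into the orthogonal complement of $A(U)$ in $\ell_2$. Define

$$
B\mathbf z=A\Pi\mathbf z+J\big(A(\mathbf z-\Pi\mathbf z),\,S(\mathbf z-\Pi\mathbf z)\big).
$$

Then $B=A$ on $U$, and

$$
|B\mathbf z|^2=|A\Pi\mathbf z|^2+q(\mathbf z-\Pi\mathbf z)\le q(\Pi\mathbf z)+q(\mathbf z-\Pi\mathbf z)=q(\mathbf z).
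$$

This proves the bound on $\|B\|_{\rm op}$. For $\mathbf z\in V$, we have $\Pi\mathbf z\in U$ and $\mathbf z-\Pi\mathbf z\in U+V$. By Cauchy–Schwarz,

$$
\|\mathbf z\|\le\|\Pi\mathbf z\|+\|\mathbf z-\Pi\mathbf z\|\le\sqrt\beta\,|A\Pi\mathbf z|+\sqrt{q(\mathbf z-\Pi\mathbf z)}\le\sqrt{\beta+1}\,|B\mathbf z|.\qquad\blacksquare
$$

### 4.8 Proof of Lemma 3

Assume $V\ne\{0\}$, as otherwise the claim is trivial. Scaling the map from Lemma 1 gives a map $S$ with $\|S\|_{\rm op}\le\delta$ and $|S\mathbf z|\ge\delta\|\mathbf z\|/\sqrt n$ on $V$. Define positive definite quadratic forms on $V$ by

$$
q_i(\mathbf z)=|S\mathbf z|^2+\sum_{j=i}^m|\Delta_j\mathbf z|^2,\qquad 0\le i\le m.
$$

By (3),

$$
q_0\le\Big(1+\frac{4mM^2n}{\delta^2}\Big)q_m=(1+512n^2m^5)\,q_m.
$$

Write $\ell=\lceil\log_2(2n)\rceil$. Both $n$ and $\ell$ are at most $2^{\ell-1}$, so

$$
1+512n^2m^5\le513\cdot36^5\,n^7\ell^5\le2^{35+12(\ell-1)}\le2^{36\ell}.
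$$

Taking determinants in a fixed basis of $V$ gives

$$
\frac{\det q_0}{\det q_m}\le2^{36\ell n}=2^m.
$$

Hence some $i<m$ has $\det q_i\le2\det q_{i+1}$. All eigenvalues of $q_i$ relative to $q_{i+1}$ are at least one, and their product is at most two. So each is at most two, that is, $q_i\le2q_{i+1}$. Equivalently,

$$
|\Delta_i\mathbf z|\le\big|(S\mathbf z,\Delta_{i+1}\mathbf z,\ldots,\Delta_m\mathbf z)\big|\qquad\text{for all }\mathbf z\in V.
$$

Therefore the rule $(S\mathbf z,\Delta_{i+1}\mathbf z,\ldots,\Delta_m\mathbf z)\mapsto\Delta_i\mathbf z$, for $\mathbf z\in V$, defines a linear contraction $C$ on a finite-dimensional subspace of a Hilbert space. Extend $C$ by zero on the orthogonal complement, and set

$$
R\mathbf z=C(S\mathbf z,0,\ldots,0)\qquad\text{for all }\mathbf z\in X.
$$

Then $\|R\|_{\rm op}\le\delta$. For $\mathbf z\in V$ we have $(\Delta_i-R)\mathbf z=C(0,\Delta_{i+1}\mathbf z,\ldots,\Delta_m\mathbf z)$, which gives (4). $\blacksquare$

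### 4.9 Proof of Lemma 9

An entry keeps its position for as long as it stays in the stack. We prove by induction on the round that $h\le m$, and that the entry $a_j$ at position $j$ satisfies

$$
\|A_{a_j}\|_{\rm op}^2\le3nj,\qquad \|\mathbf z\|^2\le2j\,|A_{a_j}\mathbf z|^2\quad\text{for all }\mathbf z\in V_{a_j}.
\tag{12}
$$

This holds for $a_0=0$, since $A_0=0$ and $V_0=\{0\}$.

Suppose it holds at the start of round $t$. Lemma 2 gives $\|B_j\|_{\rm op}^2\le3nj+2n\le M^2$. Thus $\|\Delta_j\|_{\rm op}\le2M$, and Lemma 3 applies when $h=m$. In both cases of Line 5 we have $i<m$ and $\|R\|_{\rm op}\le\delta$. The new entry $t$ has position $i+1\le m$.

For the upper bound, use $3ni+2n\le3nm$ and the value of $\delta$:

$$
\|A_t\|_{\rm op}^2\le\big(\sqrt{3ni+2n}+\delta\big)^2\le3ni+2n+2\delta\sqrt{3nm}+\delta^2\le3n(i+1).
$$

For the lower bound, note that

$$
(2i+1)^{-1/2}-(2i+2)^{-1/2}\ge\tfrac12(2i+2)^{-3/2}\ge\delta.
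$$

So for $\mathbf z\in V_t$,

$$
|A_t\mathbf z|\ge\big((2i+1)^{-1/2}-\delta\big)\|\mathbf z\|\ge(2i+2)^{-1/2}\|\mathbf z\|.
$$

This proves (12) for the new entry, and (9) follows. $\blacksquare$

### 4.10 Proof of Lemma 10

Let $L=\sum_{t=1}^s\|\mathbf z_t-\mathbf z_{t-1}\|$. In round $t$, let $\mathcal I_t=\{a_{i+1},\ldots,a_h\}$ be the set of entries removed from the stack, and define

$$
Y_t=A_t-A_{a_i}=\Delta_i-R.
$$

By (9), $\|Y_t\|_{\rm op}\le2M$. Each entry is removed at most once, and the entry $0$ is never removed.

**The removed entries.** We first show that

$$
\sum_{t=1}^s\sum_{a\in\mathcal I_t}\|\mathbf z_t-\mathbf z_a\|\le mL.
\tag{13}
$$

Bound each term by $\sum_{p=a+1}^t\|\mathbf z_p-\mathbf z_{p-1}\|$. The step $p$ occurs in the term for $a$ only if $a$ is in the stack at the start of round $p$. By Lemma 9, there are at most $m$ such nonzero entries. This proves (13).

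**The new increments.** In round $t$, the map $\Delta_j$ vanishes on $V_{a_j}$. Hence

$$
|\Delta_j\mathbf z_t|=|\Delta_j(\mathbf z_t-\mathbf z_{a_j})|\le2M\|\mathbf z_t-\mathbf z_{a_j}\|.
$$

If $h<m$, then $Y_t=\Delta_h$ and $a_h=t-1$, so $|Y_t\mathbf z_t|\le2M\|\mathbf z_t-\mathbf z_{t-1}\|$. If $h=m$, then (4) gives

$$
|Y_t\mathbf z_t|\le2M\sum_{a\in\mathcal I_t}\|\mathbf z_t-\mathbf z_a\|.
$$

Summing over $t$ and using (13),

$$
\sum_{t=1}^s|Y_t\mathbf z_t|\le2M(m+1)L.
\tag{14}
$$

**The total change.** The entries below $a_j$ do not change while $a_j$ is in the stack. Therefore $Y_{a_j}=A_{a_j}-A_{a_{j-1}}$, and telescoping gives

$$
A_t-A_{t-1}=Y_t-\sum_{a\in\mathcal I_t}Y_a.
$$

For $a\in\mathcal I_t$, we have $|Y_a\mathbf z_t|\le|Y_a\mathbf z_a|+2M\|\mathbf z_t-\mathbf z_a\|$. Since each entry is removed at most once, (13) and (14) yield

$$
\sum_{t=1}^s|(A_t-A_{t-1})\mathbf z_t|\le2\sum_{t=1}^s|Y_t\mathbf z_t|+2MmL\le(6m+4)ML\le7mML.\qquad\blacksquare
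$$

## 5 Conclusion and Future Work

In every normed space, the competitive ratio of SOCO is bounded by a polynomial in the dimension of the individual requests. The reason is geometric: a moving family of low-dimensional subspaces can be made Euclidean online, at a polynomial cost in path length. The same fact yields guarantees on every interval, with or without lookahead.

The main open question is the exponent. Our upper bound is $O(k^{7/2}\log^2k)$ and the lower bound is $\Omega(k^2)$. For Euclidean spaces and for layered graphs, the specialized algorithms remain better than ours. We have also made no claim about running time, since the algorithm uses John decompositions and the work function. Efficient implementations for $\ell_1$ and transportation norms would be of interest.

## Appendix A. Proof of Theorem 11

The argument is that of Sellke (2020), written in discrete time and for an interval. Let $\mathbb E_B$ and $\mathbb E_S$ denote averages over the centered ball and sphere of radius $\rho$.

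Each $W_t$ is finite, convex and $\rho$-Lipschitz. For $|\mathbf v|\le\rho$, minimizing first over $\mathbf x$ gives

$$
\phi_t(\mathbf v)=\inf_{\mathbf y}\big\{W_{t-1}(\mathbf y)+g_t(\mathbf y)-\langle\mathbf v,\mathbf y\rangle\big\}.
\tag{15}
$$

Hence $0=\phi_0\le\phi_{t-1}\le\phi_t\le W_t(0)$ on the ball. In particular, $W_t(\mathbf x)\ge\rho|\mathbf x|$.

**Switching cost.** The function $\phi_t$ is bounded, concave and upper semicontinuous on the closed ball. On every chord it is therefore absolutely continuous, with total variation at most $2W_t(0)$. Integrating along chords parallel to each axis shows that $\nabla\phi_t$ is integrable and that

$$
\mathbf x_t=-\frac d{\rho^2}\,\mathbb E_S[\phi_t(\mathbf v)\mathbf v].
$$

Since $\phi_t\ge\phi_{t-1}$,

$$
|\mathbf x_t-\mathbf x_{t-1}|\le\frac d\rho\,\mathbb E_S[\phi_t-\phi_{t-1}].
\tag{16}
$$

**Hitting cost.** For $|\mathbf v|<\rho$, the objective in (15) is coercive and lower semicontinuous, so it has a minimizer $\mathbf y(\mathbf v)$. At almost every such $\mathbf v$, the function $\phi_t$ is differentiable and $\mathbf y(\mathbf v)=-\nabla\phi_t(\mathbf v)$. By (15),

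$$
\phi_t(\mathbf v)\ge\phi_{t-1}(\mathbf v)+g_t(\mathbf y(\mathbf v)).
$$

Jensen's inequality now gives

$$
g_t(\mathbf x_t)\le\mathbb E_B[\phi_t-\phi_{t-1}]<\infty.
\tag{17}
$$

**Comparison.** From $W_t\le W_{t-1}+g_t$ and the Lipschitz property,

$$
\phi_s(\mathbf v)\le W_{r-1}(0)+\sum_{t=r}^sg_t(\mathbf y_t)+\rho\Big(|\mathbf y_r|+\sum_{t=r+1}^s|\mathbf y_t-\mathbf y_{t-1}|\Big)-\langle\mathbf v,\mathbf y_s\rangle.
$$

We also have $\phi_{r-1}(\mathbf v)\ge W_{r-1}(0)-2\rho\varrho$. For $r=1$, both sides are zero. For $r>1$, this follows from (15), because $-\langle\mathbf v,\mathbf y\rangle\ge\rho|\mathbf y|-2\rho\varrho$ on $\operatorname{dom}g_{r-1}$.

Subtract the two bounds and average, so that the term linear in $\mathbf v$ vanishes. Both $\mathbb E_B[\phi_s-\phi_{r-1}]$ and $\mathbb E_S[\phi_s-\phi_{r-1}]$ are then at most the bracket in Theorem 11. Summing (16) and (17) over $[r,s]$ completes the proof. $\blacksquare$
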